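# Limits of Observer-based Differentially Private Consensus under Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the full-order observer protocol of Zong, Wang, Wang and Zhang extends to lossy networks. Packet loss was expected to be harmless to privacy, because the noise is added before transmission. We show otherwise for agents that are not Schur stable, when links fail independently with probability $p\in(0,1)$ and receivers omit the missing terms.

For all gains that achieve consensus, we give an exact formula for the worst-case privacy profile $\delta(\epsilon)$ of the outputs. Hiding the failures from the eavesdropper does not change it. For noise with decay ratio $g$ and deviations that are summable relative to the noise, pure differential privacy holds if and only if a joint spectral radius, independent of $p$, is below $g$. Above this threshold, $\delta(\epsilon)$ is either identically one or bounded below by a power of $\epsilon$, with an exact exponent in the geometric case. Some plants that are private without losses admit no gains and no bounded noise scales giving both consensus and pure privacy, at any positive loss rate. Pure privacy of initial states fails for all consensus designs with vanishing noise. Finally, a local compensation restores the lossless privacy level without changing the consensus condition.

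## I. Introduction

In a differentially private consensus protocol, each agent perturbs what it broadcasts so that its own data have little influence on the law of the messages. Zong et al. [1] developed such a protocol for general linear multi-agent systems (MASs). Every agent runs an observer, broadcasts its estimate with decaying Laplace noise, and feeds back the differences between the received messages and its estimate.

The last remark of [1, Section IV] leaves consensus under delays and packet losses open. It also asserts, by appeal to post-processing, that neither can weaken privacy. A lost packet, however, changes the receiver's input and hence all its later messages. Feedback from the received packets helps an agent's estimate forget its private data, and losses switch this feedback off at random.

We work out the consequences exactly. No rule for handling losses is specified in [1], so we take the standard one, in which the missing term is omitted [8].

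### A. State of the Art

Decaying Laplace noise was introduced for first-order consensus in [2] and optimized in [3]. Privacy of signals passed through linear filters was studied in [4], and the role of controller stability in [5]. Faulty agents were treated in [6]. The closest work on imperfect links is [7], which gives sufficient privacy conditions for integrators with a constant delay. Consensus of linear agents under packet loss, without privacy, was studied in [8]. We know of no earlier necessary and sufficient privacy condition for such protocols over lossy links. Table I compares the settings.

**Table I. Related results.**

| Reference | Agent model | Links | Private information | Privacy result |
|---|---|---|---|---|
| [2], [3] | first-order | ideal | initial states | sufficient condition |
| [7] | first-order | constant delay | initial histories | sufficient condition |
| [1] | general linear | ideal | outputs | sufficient condition |
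| This work | general linear | random failures | outputs | exact profile; necessary and sufficient condition |
| This work | general linear | random failures | initial states | lower bound for all consensus designs |

Several ideas below come from elsewhere. Privacy profiles are from [9], and [10] covers the joint spectral radius. Power-law tails of random matrix products go back to Kesten [11]. Lemma 4 is an elementary version of that phenomenon, and its first assertion is essentially in [12]. Large inputs were used in [14] to rule out hidden-state privacy amplification for gradient descent. Theorem 4(ii) uses an unknown-input observer [13], and Section IV adapts the self-noise term of [3].

### B. Contributions

The results concern agents with $\rho(A)\ge1$, the full-order observer, and gains that achieve mean square consensus.

- The worst-case privacy profile is computed exactly, whether the failures are hidden or observed (Theorem 2). Under a regularity assumption on the noise, this gives a necessary and sufficient condition for pure privacy and the power law that replaces it (Theorem 3).
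- For controllable single-input plants and plants without stable modes, pure privacy with noise ratio $g$ requires $d\rho(KB)<2g$, where $d$ is the largest degree. No observer gain avoids this bound, and it is sharp under a relative-degree and minimum-phase condition (Theorem 4).
- Pure privacy of initial states is impossible with vanishing noise (Theorem 5).
- For every loss rate and every connected regular graph, some design satisfying the conditions of [1] retains consensus but has $\delta\equiv1$ (Example 2).
- A compensated protocol achieves differentially private consensus under losses with the privacy level of [1] (Theorem 6).

### C. Outline and Notations

Section II formulates the problem. Sections III and IV treat the uncompensated and compensated protocols. Section V gives examples, and Section VI concludes.

Notations: $\|\cdot\|_1$ and $\|\cdot\|$ are the 1-norm and 2-norm of a vector and the induced matrix norms. $\|\cdot\|_\infty$ is the supremum norm. A matrix is Schur if its spectral radius $\rho(\cdot)$ is below one. $\operatorname{Lap}(b)^n$ is the law of $n$ independent centered Laplace variables of scale $b$. The positive constants $c$ and $\mathcal C$ may change between lines and do not depend on $k$, $\epsilon$ or the private data.

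## II. Preliminaries and Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ agents, with degrees $d_i$ and $d=\max_i d_i$. Let $\lambda_2\le\dots\le\lambda_N$ be its nonzero Laplacian eigenvalues, and let the columns of $\Phi$ be corresponding orthonormal eigenvectors. The agents, observers and messages are those of [1]:

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$

$$\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)+L\big(y_i(k)-C\hat x_i(k)\big),\tag{2}$$

$$\theta_i(k)=\hat x_i(k)+\eta_i(k),\qquad \eta_i(k)\sim\operatorname{Lap}(b_i(k))^n.\tag{3}$$

Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^r$, $y_i\in\mathbb R^q$, $b_i(k)>0$, and the noises are independent. We assume $\rho(A)\ge1$ throughout, since otherwise zero input achieves consensus.

At each step, each edge fails with probability $p\in(0,1)$, independently of everything else. Put $a_{ij}(k)=a_{ji}(k)=1$ if $\{i,j\}$ is a working edge, and $a_{ij}(k)=0$ otherwise. Let $L_G(k)$ be the resulting Laplacian and $t_i(k)=\sum_j a_{ij}(k)$. The uncompensated protocol is

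$$u_i(k)=K\sum_j a_{ij}(k)\big(\theta_j(k)-\hat x_i(k)\big).\tag{4}$$

For $p=0$ this is the protocol of [1]. The eavesdropper hears every broadcast $\theta_i(k)$ but is not told which links failed.

**Definition 1 (Consensus).** Mean square (almost sure) consensus holds if, from all initial values, every $x_i(k)-x_j(k)$ and every $e_i(k)=x_i(k)-\hat x_i(k)$ tends to zero in mean square (almost surely).

**Definition 2 (Adjacent).** Fix $m>0$ and a positive sequence $h$. Output trajectories $y$ and $y'$ are adjacent if they differ at only one agent $i$, and $\Delta=y_i'-y_i$ satisfies $\|\Delta(k)\|_1\le mh(k)$ for all $k$. We call such a $\Delta$ a deviation.

**Definition 3 (Privacy profile).** As in [1], regard $y$ as the input of the mechanism (2)–(4). Define

$$\delta(\epsilon)=\sup\big[\mathbb P_y\{\theta\in O\}-e^\epsilon\,\mathbb P_{y'}\{\theta\in O\}\big],\qquad\epsilon\ge0,$$

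where the supremum is over adjacent $y,y'$, common initial values $\hat x(0)$, and Borel sets $O$ of message sequences. Pure privacy holds if $\delta(\epsilon)=0$ for some finite $\epsilon$.

Thus $\delta(\epsilon)$ is the least $\delta$ for which the mechanism is $(\epsilon,\delta)$-differentially private. The value $\delta\equiv1$ means that there is no guarantee at all.

**Remark 1.** In [1] the envelope $h$ may start at any time $k_0$. A deviation at $k_0$ alone can cost $mh(0)\|L\|_1/b_i(k_0+1)$, by Lemmas 1 and 2 below. For vanishing noise this is unbounded in $k_0$, even without losses. We therefore take $k_0=0$, where the full-order bounds of [1] are valid. Our lower bounds hold a fortiori for arbitrary $k_0$.

**Assumption 1.** There is $g\in(0,1]$ such that, for every $i$, the ratios $b_i(k+1)/b_i(k)$ are at most $g$ and tend to $g$. Moreover, $\sum_k h(k)/b_i(k)<\infty$.

The ratio condition covers both types of schedule in [1], namely $c_ig^k$ and $c_i/(k+1)^2$, the latter with $g=1$.

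## III. Differentially Private Consensus Based on the Uncompensated Protocol

Define

$$F_t=A-LC-tBK,\qquad Q(k)=I_{N-1}\otimes A-\Phi^{\mathrm T}L_G(k)\Phi\otimes BK.$$

Call $K$ a *consensus gain* if $\mathbb E\|Q(k-1)\cdots Q(0)\|^2\to0$. Call $(K,L)$ *admissible* if, in addition, $F_0$ is Schur. Taking expectations of the product shows that, for a consensus gain,

$$A-(1-p)\lambda_jBK\ \text{ is Schur},\qquad j=2,\dots,N.\tag{5}$$

### A. Consensus

The following standard fact shows that nothing is lost by considering only admissible gains.

**Theorem 1.** Mean square consensus requires $(K,L)$ to be admissible. Conversely, admissible gains give mean square consensus if all $b_i(k)\to0$, and almost sure consensus if all $\sum_k b_i(k)^2<\infty$.

*Proof.* We have $e_i(k)=F_0^ke_i(0)$. The disagreement $\xi=(\Phi^{\mathrm T}\otimes I_n)x$ satisfies

$$\xi(k+1)=Q(k)\xi(k)+w(k),\qquad\|w(k)\|\le\mathcal C(\|e(k)\|+\|\eta(k)\|),$$

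where $w(k)$ is independent of $Q(l)$ for $l>k$. Consensus clearly requires $F_0$ to be Schur. Subtracting two solutions with $e(0)=0$ and the same noises and failures shows that $K$ must be a consensus gain.

Conversely, $\mathbb E\|Q(k-1)\cdots Q(0)\|^2$ is submultiplicative in $k$, so it decays geometrically. Minkowski's inequality gives, for some $\vartheta\in(0,1)$,

$$(\mathbb E\|\xi(k)\|^2)^{1/2}\le\mathcal C\vartheta^k\|\xi(0)\|+\mathcal C\sum_{l<k}\vartheta^{k-l}\big(\|e(l)\|+\max_i b_i(l)\big).$$

This tends to zero if the scales do, and is square summable if they are. In the latter case $\sum_k\|\xi(k)\|^2<\infty$ a.s. ∎

### B. Differential privacy

Let $Z$ be a sequence of independent $\operatorname{Lap}(1)$ variables. For a finite or infinite real sequence $\sigma$, put

$$H_\epsilon(\sigma)=\sup_O\big[\mathbb P\{Z\in O\}-e^\epsilon\,\mathbb P\{Z+\sigma\in O\}\big].$$

Cylinder sets approximate Borel sets under the sum of the two laws. Hence $H_\epsilon(\sigma)$ is the increasing limit of its values on finite truncations of $\sigma$.

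**Lemma 1.** (a) $H_\epsilon(\sigma)=0$ if and only if $\|\sigma\|_1\le\epsilon$. (b) If $\|\sigma\|_\infty>\epsilon+2$, then $H_\epsilon(\sigma)\ge1/2$. (c) If $\sigma_j\not\to0$, then $H_\epsilon(\sigma)=1$.

*Proof.* (a) For a finite sequence, the log density ratio $\sum_j(|z_j-\sigma_j|-|z_j|)$ is continuous and has maximum $\|\sigma\|_1$. Pass to the limit.

(b) By symmetry, let $\sigma_j>\epsilon+2$. The set $\{z_j\le(\sigma_j-\epsilon)/2\}$ gives the value $1-e^{(\epsilon-\sigma_j)/2}\ge1/2$.

(c) Take a subsequence on which $|\sigma_j|\ge c$. The running averages of $\operatorname{sgn}(\sigma_j)z_j$ along it tend to zero a.s. under the first law, and have lower limit at least $c$ a.s. under the second. The laws are therefore mutually singular. ∎

For an agent $i$ and a deviation $\Delta$, define

$$\beta(k+1)=F_{t_i(k)}\beta(k)+L\Delta(k),\qquad\beta(0)=0,\qquad\sigma(k)=\frac{\beta(k)}{b_i(k)}.\tag{6}$$

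Write $\sigma$ for the sequence of all coordinates of all $\sigma(k)$.

**Lemma 2.** Conditionally on the failures, adjacent trajectories with deviation $\Delta$ at agent $i$ satisfy

$$\sup_O\big[\mathbb P_y\{\theta\in O\}-e^\epsilon\,\mathbb P_{y'}\{\theta\in O\}\big]=H_\epsilon(\sigma).$$

The same holds on every finite horizon.

*Proof.* For any message sequence $\theta$, let $\hat x^y(\theta)$ solve

$$\hat x_j(k+1)=F_{t_j(k)}\hat x_j(k)+Ly_j(k)+BK\sum_l a_{jl}(k)\theta_l(k).$$

Its value at time $k$ depends only on earlier messages. So $\theta\mapsto\theta-\hat x^y(\theta)$ is a Borel bijection with Borel inverse. It maps the messages generated by $y$ to $\eta$. It maps those generated by $y'$ to $\eta+\hat x^{y'}(\theta)-\hat x^y(\theta)$, which is $\eta$ shifted by $\beta$ at agent $i$. Divide by the scales. ∎

Let $\mathcal S$ be the smallest subspace that contains $\operatorname{im}L$ and is invariant under $F_0$ and $BK$. Every $\beta(k)$ lies in $\mathcal S$.

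**Lemma 3.** Let $(K,L)$ be admissible. Then $BKF_0^\nu L\ne0$ for some $\nu\ge0$. Moreover, $\mathcal S=\mathbb R^n$ under the following condition:

**(R)** Either $A$ has no eigenvalue in the open unit disk, or $r=1$ and $(A,B)$ is controllable.

*Proof.* Since $A=F_0+LC$, the space $\mathcal S$ is $A$-invariant, and $A$ and $F_0$ induce the same Schur map on $\mathbb R^n/\mathcal S$. If $BK\mathcal S=0$, then $A|_{\mathcal S}$ is also Schur by (5), contradicting $\rho(A)\ge1$. Thus $BK\mathcal S\ne0$.

If all $BKF_0^\nu L$ vanished, the columns of the matrices $F_0^\nu L$ would span $\mathcal S$, and $BK\mathcal S$ would be zero. This proves the first claim.

In the first case of (R), the quotient has no eigenvalues, so it is trivial. In the second, $BK\mathcal S\ne0$ gives $B\in\mathcal S$, and controllability applies. ∎

Hidden failures are an additional source of randomness, which might be expected to improve privacy. In the worst case they do not.

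**Theorem 2.** For admissible gains and arbitrary positive noise scales,

$$\delta(\epsilon)=\max_i\ \sup_\Delta\ \mathbb E\,H_\epsilon(\sigma),\tag{7}$$

where the expectation is over the failures. This is also the profile against an eavesdropper who observes the failures.

*Proof.* Conditioning and Lemma 2 give the upper bound in (7) for both eavesdroppers. It remains to prove the lower bound when the failures are hidden.

Fix $i$, $\Delta$ and a horizon $T$. Let $\gamma$ range over the finitely many failure patterns on $0,\dots,T-1$, and let $\omega=(\hat x(0),y(0),\dots,y(T-1))$. Without noise, the messages up to time $T$ are $\Gamma_\gamma\omega$ for a matrix $\Gamma_\gamma$.

We first show that these matrices are pairwise distinct. Take the least $\nu$ in Lemma 3 and a vector $v$ with $BKF_0^\nu Lv\ne0$. Suppose two patterns differ on the edge $\{j,l\}$ at time $k$. If $k\le\nu$, set $\hat x_j(0)=F_0^{\nu-k}Lv$. If $k>\nu$, set $y_j(k-\nu-1)=v$. Set all other entries of $\omega$ to zero. By minimality of $\nu$, all coupling terms vanish before time $k$. Hence

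$$\hat x_l(k+1)=a_{lj}(k)BKF_0^\nu Lv,$$

which distinguishes the two patterns.

A finite union of proper subspaces is not the whole space. So there is $\omega^0$ for which the vectors $\Gamma_\gamma\omega^0$ are pairwise distinct. Compare the data $R\omega^0$ with the same data after $\Delta$ is added to $y_i$. Under pattern $\gamma$, the two message vectors are

$$R\Gamma_\gamma\omega^0+V_\gamma\qquad\text{and}\qquad R\Gamma_\gamma\omega^0+V'_\gamma,$$

where $V_\gamma$ and $V_\gamma'$ do not depend on $R$. Let $O_\gamma$ be the set where the density of $V_\gamma$ exceeds $e^\epsilon$ times that of $V_\gamma'$. Define

$$O_R=\bigcup_\gamma\Big(R\Gamma_\gamma\omega^0+\{z\in O_\gamma:\|z\|\le\sqrt R\}\Big).$$

The centers are at mutual distances of order $R$. As $R\to\infty$, the two conditional probabilities of $O_R$ given $\gamma$ therefore tend to $\mathbb P\{V_\gamma\in O_\gamma\}$ and $\mathbb P\{V'_\gamma\in O_\gamma\}$. Averaging over $\gamma$ and using Lemma 2 gives

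$$\delta(\epsilon)\ge\mathbb E\,H_\epsilon\big(\sigma(0),\dots,\sigma(T)\big).$$

Let $T\to\infty$ and use monotone convergence. ∎

**Remark 2.** The large data, including $\hat x(0)$, serve only to reveal the failures. If the failures are observed, for example through acknowledgments, Lemma 2 applies to every base trajectory and every $\hat x(0)$.

We now evaluate (7). For agent $i$, put

$$\Pi_{k,l}=F_{t_i(k-1)}\cdots F_{t_i(l)}\big|_{\mathcal S},\qquad\Pi_{l,l}=I.$$

Define the joint spectral radius

$$\hat\rho=\lim_{k\to\infty}\ \max_{t_1,\dots,t_k\in\{0,d\}}\big\|F_{t_k}\cdots F_{t_1}|_{\mathcal S}\big\|_1^{1/k}.$$

Each $F_t$ with $0\le t\le d$ is a convex combination of $F_0$ and $F_d$, so allowing all these indices does not change the maximum. Also define

$$\rho_i(s)=\lim_{k\to\infty}\big(\mathbb E\|\Pi_{k,0}\|_1^s\big)^{1/(sk)},\qquad\kappa=\min_i\ \sup\{s>0:\rho_i(s)<g\},$$

with $\sup\emptyset=0$. The limits exist by submultiplicativity, and $\rho_i(s)$ is nondecreasing in $s$. Submultiplicativity also shows that $\rho_i(s)<g$ if and only if $\mathbb E\|g^{-k}\Pi_{k,0}\|_1^s\to0$.

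The next lemma needs no invertibility, positivity or irreducibility.

**Lemma 4.** Let $X_k$ be i.i.d. linear maps with $\|X_k\|_1\le D$, where $D\ge2$. Put $M_k=X_{k-1}\cdots X_0$, $M^*=\sup_k\|M_k\|_1$, and $s_0=\sup\{s>0:\mathbb E\|M_k\|_1^s\to0\}$. Then $s_0>0$ if and only if $M_k\to0$ a.s. If $0<s_0<\infty$, then

$$\mathbb P\{M^*>x\}\ge(Dx)^{-s_0}\qquad\text{for all }x\ge1.$$

*Proof.* If $s_0>0$, some positive moment of $\|M_k\|_1$ decays geometrically, so $M_k\to0$ a.s.

Now assume $M_k\to0$ a.s., and write $\phi(x)=\mathbb P\{M^*>x\}$ for $x\ge1$. At the first time the norm exceeds $x$, it is at most $Dx$. Restarting the product at that time gives $\phi(Dxx')\le\phi(x)\phi(x')$ for $x'\ge1$. Thus $\phi((Dx)^j)\le\phi(x)^j$, and

$$\mathbb E(M^*)^s\le1+\sum_{j\ge0}(Dx)^{s(j+1)}\phi(x)^j.$$

If $\phi(x)<(Dx)^{-s}$, this is finite, and dominated convergence gives $s_0\ge s$.

Since $M^*<\infty$ a.s., some $x$ has $\phi(x)<1$, and so $s_0>0$. If $\phi(x)<(Dx)^{-s_0}$ for some $x$, the same inequality would hold for some $s>s_0$, which is impossible. ∎

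**Theorem 3.** Let $(K,L)$ be admissible and let Assumption 1 hold.

(i) Pure privacy holds if and only if $\hat\rho<g$.

(ii) If $0<s<\kappa$ and $\sum_k(h(k)/b_i(k))^s<\infty$ for all $i$, then $\delta(\epsilon)\le\mathcal C\epsilon^{-s}$.

(iii) If $0<\kappa<\infty$, then $\delta(\epsilon)\ge c(1+\epsilon)^{-\kappa}$ for all $\epsilon\ge0$.

(iv) If $\kappa=0$, then $\delta(\epsilon)=1$ for all $\epsilon\ge0$.

For the necessity in (i), and for (iii) and (iv), Assumption 1 can be replaced by $b_i(k)=\mathcal O(g^k)$.

*Proof.* **Upper bounds.** For $0<g'<g$, Assumption 1 gives $b_i(l)/b_i(k)\le\mathcal C(g')^{l-k}$ whenever $k\ge l$. Solving (6), we obtain for every deviation

$$\|\sigma\|_1\le\mathcal C\sum_{l\ge0}\frac{h(l)}{b_i(l)}Y_l,\qquad Y_l=\sum_{k>l}(g')^{l-k}\|\Pi_{k,l+1}\|_1.$$

If $\hat\rho<g$, choose $g'>\hat\rho$. The $Y_l$ are then bounded by a common constant. Lemma 1(a) and (7) give pure privacy.

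For (ii), choose $g'>\max_i\rho_i(s)$. Use Minkowski's inequality if $s\ge1$, and subadditivity of $x^s$ if $s<1$. This bounds first $\mathbb EY_l^s$, uniformly in $l$, and then $\mathbb E\|\sigma\|_1^s$. Finally,

$$\mathbb EH_\epsilon(\sigma)\le\mathbb P\{\|\sigma\|_1>\epsilon\}\le\mathcal C\epsilon^{-s}.$$

**Test deviations.** Fix $i$ and put $M_{k,l}=g^{l-k}\Pi_{k,l}$. Since $BK=F_0-F_1$, the space $\mathcal S$ has a basis $f_a=W_aLv_a$, where $\|v_a\|_1=1$ and $W_a$ is a product of $n_a\ge0$ matrices from $F_0,\dots,F_{d_i}$. Every linear map $M$ on $\mathcal S$ satisfies

$$\|M\|_1\le\mathcal C\max_a\|Mf_a\|_1.\tag{8}$$

Let $\Delta^{l,a}$ equal $mh(l)v_a$ at time $l$ and zero elsewhere. Let $\mathcal W_{l,a}$ be the event that $t_i(l+1),\dots,t_i(l+n_a)$ are the successive indices of $W_a$. Its probability is positive and independent of $l$. Put $l'=l+n_a+1$. On $\mathcal W_{l,a}$, the deviation $\Delta^{l,a}$ gives $\beta(l')=mh(l)f_a$. Since $b_i(k)\le\mathcal Cg^k$,

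$$\|\sigma(k)\|_1\ge c\,h(l)\|M_{k,l'}f_a\|_1,\qquad k\ge l'.\tag{9}$$

The matrices $M_{k,l'}$ are independent of $\mathcal W_{l,a}$.

**Necessity in (i).** Take $d_i=d$ and suppose $\delta(\epsilon)=0$. By (7) and Lemma 1(a), each $\Delta^{0,a}$ gives $\|\sigma\|_1\le\epsilon$ a.s. Every finite sequence of indices in $\{0,\dots,d\}$ has positive probability. So (9) shows that

$$V(x)=\sup_{t_1,t_2,\dots}\ \sum_{k\ge0}g^{-k}\|F_{t_k}\cdots F_{t_1}x\|_1$$

is finite on the basis $f_a$. Hence $V$ is a norm on $\mathcal S$, with $\|x\|_1\le V(x)\le\mathcal C\|x\|_1$. For every $t\in\{0,\dots,d\}$,

$$V(g^{-1}F_tx)\le V(x)-\|x\|_1\le(1-1/\mathcal C)V(x).$$

Thus $\hat\rho<g$.

**Proof of (iii).** Take an agent attaining $\kappa$, and apply Lemma 4 to $M_{k,0}$. By (8), for each $x\ge1$ there is $a$ such that

$$\mathbb P\Big\{\sup_k\|M_{k,0}f_a\|_1>x/\mathcal C\Big\}\ge(Dx)^{-\kappa}/n.$$

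Let $x$ be a sufficiently large fixed multiple of $\epsilon+2$. By (9), the deviation $\Delta^{0,a}$ gives $\|\sigma\|_\infty>\epsilon+2$ with probability at least $c(1+\epsilon)^{-\kappa}$. Apply Lemma 1(b) and (7).

**Proof of (iv).** Take an agent attaining $\kappa=0$. By Lemma 4 and (8), there is $a$ such that $M_{k,0}f_a\not\to0$ with positive probability. The events

$$\mathcal E_l=\mathcal W_{l,a}\cap\{M_{k,l'}f_a\not\to0\}$$

are time shifts of one event of positive probability. By ergodicity of the i.i.d. failures, a.s. at least one of them occurs.

Let $\Delta=\sum_lU_l\Delta^{l,a}$, where the $U_l$ are independent and uniform on $[0,1]$, independently of the failures. This is a deviation. Fix a failure sequence in $\mathcal E_l$ and all $U_j$ with $j\ne l$. By linearity and (9), at most one value of $U_l$ gives $\sigma(k)\to0$. By Fubini's theorem, some deterministic deviation gives $\sigma(k)\not\to0$ a.s. Apply Lemma 1(c) and (7). ∎

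**Corollary 1.** Let $(K,L)$ be admissible, $b_i(k)=c_ig^k$, and $h(k)=\alpha^k$ with $0<\alpha<g\le1$.

(a) If $\hat\rho>g$, then

$$\lim_{\epsilon\to\infty}\frac{\ln(1/\delta(\epsilon))}{\ln\epsilon}=\kappa\le\frac{d\,\ln\big(1/\min\{p,1-p\}\big)}{\ln(\hat\rho/g)}.\tag{10}$$

(b) If $A-LC$ is nilpotent, then $\kappa>0$.

*Proof.* For an agent of degree $d$, every index sequence of length $k$ has probability at least $\min\{p,1-p\}^{dk}$. Hence $\rho_i(s)\ge\min\{p,1-p\}^{d/s}\hat\rho$, which bounds $\kappa$. The limit follows from Theorem 3(ii)–(iv).

In (b), the product vanishes after $n$ consecutive steps with $t_i(k)=0$. This happens a.s., so Lemma 4 applies. ∎

**Remark 3.** Without losses, $\|F_{d_i}\|_1<g$ suffices for pure privacy [1]. For every $p>0$, the criterion involves all products of $F_0$ and $F_d$. Improving the links cannot restore pure privacy unless it removes losses altogether. Increasing the amplitudes $c_i$ changes neither the criterion nor $\kappa$.

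### C. Differentially private consensus

We next ask whether redesigning the observer gain can recover pure privacy.

**Theorem 4.** Assume (R), and let $K$ be a consensus gain.

(i) Every $L$ with $\rho(A-LC)<1$ has $\hat\rho\ge d\rho(KB)/2$. If $b_i(k)=\mathcal O(g^k)$, pure privacy therefore requires

$$d\,\rho(KB)<2g.\tag{11}$$

(ii) Suppose also that Assumption 1 holds, that $\operatorname{rank}CB=r$, and that

$$\operatorname{rank}\begin{bmatrix}zI-A&B\\C&0\end{bmatrix}=n+r\qquad\text{for all }|z|\ge g.\tag{12}$$

Then some $L$ makes $(K,L)$ admissible and gives pure privacy if and only if (11) holds.

*Proof.* (i) By Lemma 3, $\mathcal S=\mathbb R^n$. The matrix $(dBK)^k=(F_0-F_d)^k$ is a signed sum of $2^k$ products of $F_0$ and $F_d$. Taking norms and $k$th roots gives $d\rho(BK)\le2\hat\rho$. Now use $\rho(BK)=\rho(KB)$ and Theorem 3(i).

(ii) It remains to construct $L$ under (11). Choose $G$ with $GCB=I_r$. Then $P=I_n-BGC$ is the projection onto $\mathcal U=\ker GC$ along $\operatorname{im}B$.

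Suppose a nonzero $x$ in the complexification of $\mathcal U$ satisfies $PAx=zx$ and $Cx=0$. Then $(x,GCAx)$ lies in the kernel of the matrix in (12), so $|z|<g$. By pole placement, there is $L_1:\mathbb R^q\to\mathcal U$ such that $J=(PA-L_1C)|_{\mathcal U}$ has spectral radius below $g$. Set

$$L=\Big(AB-\frac d2BKB\Big)G+L_1(I_q-CBG).$$

Direct multiplication gives

$$F_tB=\Big(\frac d2-t\Big)B(KB),\qquad PF_tx=Jx\quad(x\in\mathcal U).$$

Thus all $F_t$ are block triangular in $\operatorname{im}B\oplus\mathcal U$, with diagonal blocks $(d/2-t)KB$ and $J$.

Choose norms in which $(d/2)KB$ and $J$ have norm below $g$. Weight the second summand heavily enough to make the off-diagonal blocks negligible. All $F_t$ with $0\le t\le d$ then have norm below $g$. Hence $F_0$ is Schur and $\hat\rho<g$, and Theorem 3(i) applies. ∎

The rank conditions hold, for example, when $C=I_n$ and $B$ has full column rank. So measuring the entire state does not remove (11). Eliminating $K$ gives a restriction on the plant itself.

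**Corollary 2.** Assume (R). Mean square consensus and pure privacy with bounded noise scales require

$$|\operatorname{tr}A|<n+2r(1-p)\lambda_2/d.\tag{13}$$

*Proof.* By (5), $|\operatorname{tr}A|<n+(1-p)\lambda_2|\operatorname{tr}KB|$. By (11) with $g=1$, $|\operatorname{tr}KB|\le r\rho(KB)<2r/d$. ∎

Most earlier work protects initial states instead of outputs. Let $\delta_{\rm in}(\epsilon)$ be the profile of the closed loop (1)–(4) when the two values of $x(0)$ differ at one agent by at most $m$ in 1-norm, and $\hat x(0)$ is common and arbitrary. For this notion, the obstruction applies to every admissible design.

**Theorem 5.** Let $(K,L)$ be admissible and fix an agent $i$. If $b_i(k)\to0$, then $\delta_{\rm in}(\epsilon)>0$ for all $\epsilon$. If $b_i(k)=\mathcal O(g^k)$ with $0<g<\rho(A)$, then

$$\delta_{\rm in}(\epsilon)\ge c(1+\epsilon)^{-\kappa_{\rm in}},\qquad\kappa_{\rm in}=\frac{d_i\ln(1/p)}{\ln(\rho(A)/g)}.$$

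*Proof.* We have $BKA^k\ne0$ for all $k$. Otherwise $BK$ would annihilate an eigenvector of $A$ with eigenvalue of modulus at least one, contradicting (5). Fix $T$ and choose $\zeta\in\mathbb R^n$ with $BKA^k\zeta\ne0$ for all $k<T$.

Set $x_j(0)=\hat x_j(0)=R\zeta$ for $j\ne i$, and $\hat x_i(0)=0$. Compare $x_i(0)=0$ with $x_i(0)=v$, where $\|v\|_1\le m$.

With probability $p^{d_iT}$, agent $i$ is isolated before time $T$. In that case

$$\theta_i(k)=(A^k-F_0^k)x_i(0)+\eta_i(k),\qquad k\le T.$$

Otherwise, let $k<T$ be the first time with $t_i(k)>0$. Up to time $k$, the coefficient of $R$ in every other agent's estimate follows the free motion from $\zeta$. By linearity, $\theta_i(k+1)$ equals $Rt_i(k)BKA^k\zeta$ plus a term independent of $R$.

Intersect an arbitrary event about $\theta_i(T)$ with $\{\max_{k\le T}\|\theta_i(k)\|\le\sqrt R\}$, and let $R\to\infty$. Only the isolated case contributes, so

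$$\delta_{\rm in}(\epsilon)\ge p^{d_iT}H_\epsilon\Big(\frac{(A^T-F_0^T)v}{b_i(T)}\Big).$$

Here $A^T$ and $F_0^T$ are matrix powers. Since $F_0^T\to0$, for all large $T$ some $v$, equal to $m$ times a coordinate vector, gives $\|(A^T-F_0^T)v\|_\infty\ge m\rho(A)^T/(2n)$. By Lemma 1(b),

$$\delta_{\rm in}(\epsilon)\ge\tfrac12p^{d_iT}\qquad\text{whenever $T$ is large and }\ \frac{m\rho(A)^T}{2nb_i(T)}>\epsilon+2.$$

Such a $T$ exists if $b_i(k)\to0$. Under the second hypothesis, it can be chosen with $T\le\ln(1+\epsilon)/\ln(\rho(A)/g)+\mathcal C$. ∎

**Remark 4.** If the failures are observed, this proof only needs an agent that has received nothing to apply zero input. It then covers any rule with that property, including nonlinear rules and reweighting of the surviving links. Against such an eavesdropper, pure privacy of initial states with (2), (3) and vanishing noise requires an isolated agent to keep actuating.

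## IV. Differentially Private Consensus Based on the Compensated Protocol

Let each agent replace every missing message by its own broadcast:

$$u_i(k)=K\Big[\sum_j a_{ij}(k)\theta_j(k)+\big(d_i-t_i(k)\big)\theta_i(k)-d_i\hat x_i(k)\Big].\tag{14}$$

This adds $(d_i-t_i(k))K\eta_i(k)$ to (4). It needs no additional communication, and it coincides with the protocol of [1] when nothing is lost.

**Theorem 6.** Under (14), Theorem 1 holds unchanged. Even if the failures are observed, the profiles $\delta$ and $\delta_{\rm in}$ are at most their values at $p=0$. In particular, under Assumption 1:

(i) the outputs are purely private if $\rho(F_{d_i})<g$ for all $i$;

(ii) the initial states are purely private if $\rho(F_0)<g$ and $\rho(A-d_iBK)<g$ for all $i$.

*Proof.* The added term changes only $w(k)$ in the proof of Theorem 1.

For fixed messages, the coefficient of $\hat x_i(k)$ in (14) is $-d_iK$, whatever the failures. The change of variables in Lemma 2 therefore gives the shift

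$$\beta(k+1)=F_{d_i}\beta(k)+L\Delta(k)$$

for an output deviation $\Delta$. For an initial-state difference $v$, it gives

$$\beta(k+1)=(A-d_iBK)\beta(k)+LCF_0^kv.$$

Both start at zero, and both are the shifts of the lossless protocol. Conditioning on the failures proves the comparison of profiles.

Under (i), the upper-bound argument of Theorem 3 applies with the single matrix $F_{d_i}$. Under (ii), $\|\beta(k)\|_1\le\mathcal C(g')^k$ for some $g'<g$, while $b_i(k)^{1/k}\to g$. In both cases $\|\sigma\|_1$ is uniformly bounded, and Lemma 1(a) applies. ∎

**Corollary 3 ($\epsilon^\star$-differentially private consensus).** Let $(K,L)$ be admissible, $h(k)=\alpha^k$, and $b_i(k)=c_ig^k$. Suppose $l_i=\|F_{d_i}\|_1<g$ and $\alpha<g<1$. Then (14) achieves mean square consensus, almost sure consensus and $\epsilon^\star$-differential privacy of the outputs whenever

$$c_i\ge\frac{mg\|L\|_1}{\epsilon^\star(g-l_i)(g-\alpha)}\qquad\text{for all }i.$$

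*Proof.* As in [1, Corollary 5],

$$\|\sigma\|_1\le\frac{m\|L\|_1}{c_i}\sum_{j\ge0}\alpha^j\sum_{k>j}\frac{l_i^{k-j-1}}{g^k}=\frac{mg\|L\|_1}{c_i(g-l_i)(g-\alpha)}.$$

Apply Theorem 6 and Lemma 1(a). ∎

## V. Examples

Every design exhibited below satisfies the lossless consensus conditions of [1] and has $\|F_{d_i}\|_1<1$. Over ideal links, it therefore attains any prescribed $\epsilon^\star$ for geometric deviations, with suitable decaying noise. The first three examples use protocol (4).

**Example 1 (An explicit exponent).** Take two agents with $A=B=C=1$, $K=1/2$ and $L=1/4$. Let $b_i(k)=c_i2^{-k}$ and $h(k)=8^{-k}$. The gains are admissible for every $p<1$, and $F_0=3/4$, $F_1=1/4$.

For $0<p<\ln2/\ln3$, Corollary 1 gives $\delta(\epsilon)=\epsilon^{-\kappa+o(1)}$, where $\kappa$ is the positive root of

$$p\,3^\kappa+1-p=2^\kappa.$$

Thus $\kappa=2$ at $p=3/8$, and $\kappa=1$ at $p=1/2$. For $p\ge\ln2/\ln3$, we have $\delta\equiv1$.

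**Example 2 (Total loss of privacy at any loss rate).** Fix $p\in(0,1)$ and a connected $d$-regular graph. Put $\varpi=p^d(1-p)^d$. Choose $\mu\in(2^{-\varpi},1)$ and $\tau>0$ with $\mu(1+\tau)<1$. Consider the oscillators

$$A=\begin{bmatrix}0&1/\tau\\-\tau&0\end{bmatrix},\quad B=C=I_2,\quad K=\frac\mu dA,\quad L=A-\mu\begin{bmatrix}1&1/\tau\\0&1\end{bmatrix}.$$

Then $\rho(F_0)=\mu$ and $\|F_d\|_1=\mu(1+\tau)<1$. Also,

$$Q(k)=\Big(I-\frac\mu d\Phi^{\mathrm T}L_G(k)\Phi\Big)\otimes A.$$

The eigenvalues of $L_G(k)$ lie in $[0,2d]$. So the first factor has norm at most one, and norm below one when no link fails. Since $A^2=-I_2$, the gains are admissible both with and without losses.

With $S=\operatorname{diag}(1,1/\tau)$,

$$SF_tS^{-1}=\mu G_t,\qquad G_t=\begin{bmatrix}1&1-t/d\\t/d&1\end{bmatrix}.$$

No $G_t$ decreases the 1-norm of a nonnegative vector. Each of $G_0G_d$ and $G_dG_0$ at least doubles it. Disjoint pairs of steps produce one of these two products independently, with probability $2\varpi$.

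Since $\det L=\mu^2-\mu+1\ne0$, a deviation at time zero alone can make $S\beta(1)$ nonnegative and nonzero. The law of large numbers gives

$$\liminf_{k\to\infty}\|\beta(k)\|_1^{1/k}\ge\mu2^\varpi>1\qquad\text{a.s.}$$

By Theorem 2 and Lemma 1(c), $\delta\equiv1$ for all bounded noise scales and every $h$. Consensus still holds with decaying noise. For two agents and $p=0.1$, one may take $\mu=0.95$ and $\tau=0.02$.

**Example 3 (Plants for which no gains work).** Take two agents, so that $d=1$ and $\lambda_2=2$. For $n\ge3$, let $(A,B)$ be a controllable single-input pair with all eigenvalues of $A$ equal to $1+4/n$. Choose $K$ to place all eigenvalues of $A-2BK$ at $1-1/n$. Comparing traces gives $KB=5/2$.

The companion matrices of $(z-5/(2n))^n$ and $z^n$ differ by a rank-one matrix of trace $5/2$. Any such matrix is similar to $BK$. Hence there is a Schur matrix $F_0$ for which $F_0-BK$ is nilpotent. Choose state coordinates in which $\|F_0-BK\|_1\le1/2$, and set $C=I_n$ and $L=A-F_0$. This design satisfies the conditions of [1].

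However, $\operatorname{tr}A=n+4$ violates (13). For every $p\in(0,1)$, no $K$, $L$ and bounded noise scales give both mean square consensus and pure privacy. In fact, (5) and Theorem 4(i) give $\hat\rho>1/(1-p)$ for every admissible pair. By Theorem 3 and the bound on $\kappa$ in (10), with $g=1$, its profile decays at best polynomially.

Polynomial decay is attained for geometric deviations by any consensus gain together with $L=A$, by Corollary 1(b) and Theorem 3(ii). For small $p$, the original $K$ remains a consensus gain by continuity and submultiplicativity. The compensated protocol (14) then gives pure privacy with the original gains.

**Example 4 (A one-step delay).** Delays can also destroy privacy. Take two agents with $A=B=C=I_2$, $K=0.4I_2$, and

$$A-LC=\begin{bmatrix}0.4&0.8\\-0.8&0.4\end{bmatrix}.$$

Then $\rho(F_0)=\sqrt{0.8}$ and $\|F_1\|_1=0.8$. Without losses, use the delayed rule $u_i(k)=K(\theta_j(k-1)-\hat x_i(k-1))$ with $u_i(0)=0$, which has the form used in [7]. The disagreement has the Schur polynomial $z^2-z+0.8$, so consensus persists with decaying noise.

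The argument of Lemma 2 gives

$$\beta(k+1)=F_0\beta(k)-0.4\beta(k-1)+L\Delta(k).$$

Identify $\mathbb R^2$ with $\mathbb C$. The characteristic roots satisfy $z_1+z_2=0.4-0.8\mathrm i$ and $z_1z_2=0.4$. If $|z_1|\ge|z_2|$, comparing imaginary parts gives $0.8\le|z_1|-0.4/|z_1|$, so $|z_1|>1$.

The matrix $L$ is invertible, and a nonzero deviation at time zero alone gives $\beta(k)=\beta(1)(z_1^k-z_2^k)/(z_1-z_2)$, which diverges. Hence $\delta\equiv1$ for all bounded noise scales.

## VI. Concluding Remarks

When missing terms are omitted, the full-order privacy guarantee of [1] does not extend to lossy links in general. Under Assumption 1, a joint spectral radius decides pure privacy. In the geometric case, a moment exponent of the same matrices determines the decay of $\delta(\epsilon)$ above the threshold. For some plants no gains avoid the obstruction, whereas the compensated protocol removes it.

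We have not treated the reduced-order observer, or found the exact replacement for (11) when the rank conditions of Theorem 4(ii) fail. Our lower bounds for hidden failures use unbounded data, as Definition 3 permits. How much hidden failures help when all data lie in a prescribed bounded set remains open.
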